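\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ln}[1]{\|#1\|_{L^2}}

\begin{document}

\title{The Optimal Sample Complexity of Bi-level Optimization near Lower-level Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic gradient descent becomes faster as a model comes closer to fitting every training sample. Chen et al.\ analyze approximate implicit differentiation (AID) for bi-level problems under a condition that measures this closeness by a variance $D_0$, but their rate $\mathcal O(1/\sqrt T)$ does not improve at $D_0=0$. We determine how much improvement is possible. None is possible for any method that, like theirs, draws a separate training sample for each gradient and each second-order product. Sharing samples changes the answer. Let $d$ be the number of upper-level variables and $\sigma=\min\{1,dD_0\}^{1/4}$. Reaching $\E\|\nabla\Phi\|^2\le\epsilon$ takes $\Theta(\epsilon^{-1}+\sigma^2\epsilon^{-2})$ training samples if each is used at one upper-level point, and $\Theta(\epsilon^{-1}+\sigma\epsilon^{-3/2})$ if each is used at two. The upper bounds hold in every dimension. The lower bounds hold for all randomized methods once $d\gtrsim\epsilon^{-1}\log(1/\epsilon)$. Hence, unlike in single-level optimization, the dimension-free complexity is discontinuous at $D_0=0$.
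\end{abstract}

\begin{IEEEkeywords}
Bi-level Optimization, Strong Growth Condition, Lower Bounds
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{M}{any} learning tasks contain one training problem inside another. Data selection, meta-learning and hyper-parameter tuning can all be written as
\begin{equation}\label{problem}
\begin{aligned}
&\min_{x\in\R^d}\ \Phi(x)=\frac1n\sum_{i=1}^n f(x,y^*(x),\xi_i),\\
&\text{s.t. } y^*(x)=\arg\min_{y}\frac1q\sum_{j=1}^q g(x,y,\zeta_j),
\end{aligned}
\end{equation}
where the $\xi_i$ are validation samples, the $\zeta_j$ are training samples, and $g$ is strongly convex in $y$.

In hyper-parameter tuning, the validation set is usually small, so training samples dominate the cost. The model $y$ may also fit these samples almost perfectly, in which case the variance $D_0$ of $\nabla_yg$ at $y^*(x)$ is small. In a single-level problem this helps directly: SGD reaches squared gradient norm $\epsilon$ with $\mathcal O(\epsilon^{-1}+D_0\epsilon^{-2})$ samples \cite{bottou,vaswani}.

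Recently, Chen et al.~\cite{source} studied the stability and convergence of an AID method. Their convergence theorem uses a variance assumption that includes the strong growth case $D_0=0$. The rate they obtain is nevertheless $\mathcal O(1/\sqrt T)$ for every $D_0$. Validation noise is one obstacle, but full validation batches remove it. It is then natural to expect the single-level behavior.

In this paper, we show that this expectation is wrong and find the correct dependence on $D_0$. Our contributions are the following.
\begin{itemize}
\item We prove that the algorithm of \cite{source} cannot beat $1/\sqrt T$ at $D_0=0$, with exact validation gradients and any step sizes. The bound covers every method that samples its derivatives separately.
\item We show that when the Hessian and the Jacobian share their samples, the hypergradient variance is $\mathcal O(\sqrt{dD_0})$, even if both matrices have constant variance. This improves on the known rates $\epsilon^{-2}$ and $\epsilon^{-3/2}$ whenever $dD_0\ll1$.
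\item We prove lower bounds that match in $\epsilon$, $d$ and $D_0$ without logarithmic loss, both with and without variance reduction. They rest on a new chain construction that stays hard under isotropic noise.
\end{itemize}

\section{Related Work}

\textbf{Bi-level Optimization.}
Ghadimi and Wang \cite{ghadimi} give convergence rates for stochastic AID. Arbel and Mairal \cite{arbel} and X.~Chen et al.~\cite{masoba} obtain $\mathcal O(\epsilon^{-2})$ samples. Yang et al.~\cite{yang} and Khanduri et al.~\cite{khanduri} obtain $\tilde{\mathcal O}(\epsilon^{-3/2})$ by variance reduction. These bounds charge for the noise of each second derivative separately, and that noise does not vanish with $D_0$. Dagr\'eou et al.~\cite{dagreou} apply the SARAH estimator \cite{sarah} jointly to the three variables of AID. Our algorithm uses their recursion and the normalized steps of SPIDER \cite{spider}. What is new is its analysis in terms of $D_0$.

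\textbf{Interpolation.}
Vaswani et al.~\cite{vaswani} prove fast single-level rates under strong growth. The work closest to our upper bound is that of Iutzeler et al.~\cite{iutzeler}, who differentiate the iterates of SGD at a fixed hyper-parameter. They identify the matrix $R$ in \eqref{R} as the relevant noise, assume a bound on it, and prove linear convergence of the derivatives under exact interpolation. We derive the sharp bound on $R$ from $D_0$ and determine the complexity of the outer problem.

\textbf{Lower Bounds.}
Carmon et al.~\cite{carmon} prove the deterministic bound $\Omega(\epsilon^{-1})$ with a randomly rotated chain, and we follow this general scheme. Arjevani et al.~\cite{arjevani} prove the stochastic bounds $\Omega(\epsilon^{-2})$ and $\Omega(\epsilon^{-3/2})$. Their noise lies along the next hidden direction, and in the second bound it is smooth only in mean square. Our setting calls for noise that is spread over all $d$ directions and is smooth for every sample. For bi-level problems, L.~Chen et al.~\cite{condition} study the dependence on the condition number, while Pan and Yang \cite{pan} and Zhang et al.~\cite{zhang} give tight bounds for stochastic first-order oracles. We know of no earlier lower bound for second-order access under strong growth, or one that exhibits the quantity $dD_0$.

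\section{Preliminary}

Write $F$ and $G$ for the averages of $f$ and $g$ over their datasets. Matrices carry the operator norm.

\subsection{Bi-Level Optimization Algorithms}

\begin{proposition}[\cite{ghadimi}]\label{basic}
Under Assumptions \ref{a1} and \ref{a2} below, the Jacobian $J(x)$ of $y^*$ satisfies $J^\top=-\nabla^2_{xy}G\,(\nabla^2_{yy}G)^{-1}$, and $\nabla\Phi=\nabla_xF+J^\top\nabla_yF$, with all derivatives taken at $(x,y^*(x))$.
\end{proposition}

It follows that $J$ is bounded and that $J$ and $\nabla\Phi$ are Lipschitz. AID approximates $z^*(x)=(\nabla^2_{yy}G)^{-1}\nabla_yF$ by a third variable $z$. Algorithm \ref{aid} is the version studied in \cite{source}.

\begin{algorithm}[H]
\caption{AID with separate samples \cite{source}}\label{aid}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Draw $\xi$ and set $z=z_0$. Derivatives below are taken at $(x_{t-1},y_{t-1})$, and every $\zeta$ is a new draw.
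\STATE Repeat $K$ times: $z\leftarrow z-\eta_z(\nabla^2_{yy}g(\zeta)z-\nabla_yf(\xi))$
\STATE $y_t=y_{t-1}-\eta_{y_t}\nabla_yg(\zeta)$
\STATE $m_t=(1-\eta_{m_t})m_{t-1}+\eta_{m_t}(\nabla_xf(\xi)-\nabla^2_{xy}g(\zeta)z)$
\STATE $x_t=x_{t-1}-\eta_{x_t}m_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

For $w=(x,y,z)$, let $\Gamma(w,\zeta)$ have the three blocks
\[
\begin{gathered}
\Gamma^x=\nabla_xF-\nabla^2_{xy}g(\zeta)z,\qquad \Gamma^y=\nabla_yg(\zeta),\\
\Gamma^z=\nabla^2_{yy}g(\zeta)z-\nabla_yF,
\end{gathered}
\]
evaluated at $(x,y)$. Let $\Gamma_S(w)$ be its average over a batch $S$, and $\Gamma(w)$ its average over the training set. Algorithm \ref{shared} uses one batch for all three blocks.

\begin{algorithm}[H]
\caption{AID with shared samples}\label{shared}
\begin{algorithmic}[1]
\STATE Input $x_0$, step $\delta$, batch parameter $B$, period $\tau$.
\FOR{$t=0,\dots,T-1$}
\IF{$\tau$ divides $t$ (a refresh)}
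\STATE Draw $S$ of size $B^2$. Find $(y_t,z_t)$ within $\delta$ of the solution of $\Gamma^y_S=0$, $\Gamma^z_S=0$ at $x_t$.
\STATE $h_t=\Gamma_S(w_t)$
\ELSE
\STATE $(y_t,z_t)=(y_{t-1},z_{t-1})-(h^y_{t-1},h^z_{t-1})/L_1$
\STATE Draw $S$ of size $B$.
\STATE $h_t=h_{t-1}+\Gamma_S(w_t)-\Gamma_S(w_{t-1})$
\ENDIF
\STATE $x_{t+1}=x_t-\delta h^x_t/\|h^x_t\|$, where $0/0=0$
\ENDFOR
\STATE Let $\bar h=\frac1T\sum_t\|h^x_t\|$. Output $\hat x=x_t$, with $t$ uniform on $\{t:\|h^x_t\|\le2\bar h\}$.
\end{algorithmic}
\end{algorithm}

\subsection{Hypergradient Decomposition}

The residual $r(x,\zeta)=\nabla_yg(x,y^*(x),\zeta)$ has transposed Jacobian
\begin{equation}\label{R}
R(x,\zeta)=\big(\nabla^2_{xy}g+J(x)^\top\nabla^2_{yy}g\big)(x,y^*(x),\zeta).
\end{equation}
Proposition \ref{basic} gives $\E_\zeta R=0$. It also gives, at $y=y^*(x)$ and for every $z$ and $\zeta$,
\begin{equation}\label{identity}
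\Gamma^x(w,\zeta)-J(x)^\top\Gamma^z(w,\zeta)=\nabla\Phi(x)-R(x,\zeta)z.
\end{equation}
Thus, if $z$ solves the linear system of the batch on which $\Gamma^x$ is evaluated, the only remaining error comes from $R$.

\section{Theoretical Analysis}

\subsection{Basic Assumptions and Definitions}

We use the three assumptions of \cite{source}.

\begin{assumption}\label{a1}
For every $\xi$, $f\ge\underline f$. In each of $x$ and $y$, $f$ is $L_0$-Lipschitz and $\nabla_xf,\nabla_yf$ are $L_1$-Lipschitz.
\end{assumption}

\begin{assumption}\label{a2}
For every $\zeta$, $g$ is twice differentiable and $\mu$-strongly convex in $y$. In each of $x$ and $y$, $\nabla_yg$ is $L_1$-Lipschitz and $\nabla^2_{xy}g,\nabla^2_{yy}g$ are $L_2$-Lipschitz.
\end{assumption}

\begin{assumption}\label{a3}
At every $(x,y)$,
\[
\E_\zeta\|\nabla_yg-\nabla_yG\|^2\le D_1\|\nabla_yG\|^2+D_0.
\]
\end{assumption}

Throughout, $x_0=0$, $\Phi(0)-\underline f\le\Delta$, $D_0\in[0,1]$, and
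\[
\sigma=\min\{1,dD_0\}^{1/4}.
\]
A method may be adaptive and randomized, and has free access to $F$. It learns about $g$ through queries.

\begin{definition}
After a query is specified, a training sample $\zeta$ is drawn uniformly and independently of the past.
\begin{itemize}
\item A \emph{split query} names $(x,y,z)$ and asks for one of the gradient $\nabla_yg$, the Hessian product $\nabla^2_{yy}g\,z$ and the Jacobian product $\nabla^2_{xy}g\,z$ at $(x,y,\zeta)$.
\item A \emph{two-point query} names $x,x'$. It returns $\nabla g$, $\nabla^2_{xy}g$ and $\nabla^2_{yy}g$ at $(x,y,\zeta)$ and $(x',y,\zeta)$ for all $y$.
\item A \emph{one-point query} is a two-point query with $x'=x$.
\end{itemize}
\end{definition}

Algorithm \ref{aid} makes split queries. Algorithm \ref{shared} makes two-point queries, and only one-point queries when $\tau=1$.

\subsection{Convergence Analysis}

\begin{theorem}\label{upper}
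Let Assumptions \ref{a1}--\ref{a3} hold. For $\delta\in(0,1]$, set $T=\lceil\delta^{-2}\rceil$, $B=\max\{1,\lceil\sigma/\delta\rceil\}$ and $\tau\in\{1,B\}$. Then Algorithm \ref{shared} satisfies $\E\|\nabla\Phi(\hat x)\|^2\le C\delta^2$. It therefore reaches accuracy $\epsilon\in(0,1]$ with
\[
\begin{aligned}
&\mathcal O(\epsilon^{-1}+\sigma^2\epsilon^{-2})&&\text{one-point queries if }\tau=1,\\
&\mathcal O(\epsilon^{-1}+\sigma\epsilon^{-3/2})&&\text{two-point queries if }\tau=B.
\end{aligned}
\]
The constants depend only on $\mu,L_0,L_1,L_2,\Delta$.
\end{theorem}

\begin{remark}
A refresh consists of two strongly convex problems on a fixed batch. Gradient descent solves them in a logarithmic number of passes, with no further samples and no matrix inversion.
\end{remark}

\subsection{Lower Bounds}

In this subsection and the next, an \emph{instance} satisfies Assumptions \ref{a1}--\ref{a3} with $\mu=L_0=1$, $\Delta=3$, $D_1=4$, and $L_1=L_2$ a sufficiently large absolute constant. The constants $c,C,\epsilon_0>0$ are absolute. All our hard instances have $n=1$, and $g$ is quadratic in $y$.

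We say that a method \emph{fails} if, with probability at least $3/4$, $\|\nabla\Phi\|^2\ge4\epsilon$ at its output and at every point named in a counted query.

\begin{theorem}\label{lower}
Let $\epsilon\le\epsilon_0$, $d\ge C\epsilon^{-1}\log(1/\epsilon)$ and $D_0\in[0,1]$. A method fails on some instance if it makes at most
\[
\begin{aligned}
&c(\epsilon^{-1}+\sigma^2\epsilon^{-2})&&\text{one-point queries, or}\\
&c(\epsilon^{-1}+\sigma\epsilon^{-3/2})&&\text{two-point queries.}
\end{aligned}
\]
\end{theorem}

\begin{theorem}\label{split}
Let $\epsilon\le\epsilon_0$ and $d\ge C\epsilon^{-1}\log(1/\epsilon)$. Consider a method with split queries that makes at most $c\epsilon^{-2}$ gradient and Jacobian queries, and any fixed number of uncounted Hessian queries. It fails on some instance with $D_0=0$.
\end{theorem}

Algorithm \ref{aid} makes $2T$ counted queries. Taking $\epsilon$ to be a small multiple of $1/\sqrt T$ gives the following.

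\begin{corollary}
For every $T$, every $K$ and every choice of step sizes, there is an instance with $D_0=0$ and $n=1$ on which Algorithm \ref{aid} has $\min_{t\le T}\E\|\nabla\Phi(x_t)\|^2\ge c/\sqrt T$.
\end{corollary}

\begin{remark}
When $D_0=0$, each single training function already determines $y^*$. The loss of a factor $1/\epsilon$ in Theorem \ref{split} is thus caused entirely by splitting the queries.
\end{remark}

\subsection{Trade-off between Interpolation and Dimension}

Theorems \ref{upper} and \ref{lower} immediately give two consequences, summarized in Table \ref{tab}.

\begin{corollary}
For $d\ge C\epsilon^{-1}\log(1/\epsilon)$, the rate $\mathcal O(\epsilon^{-1})$ is attainable if and only if $D_0=\mathcal O(\epsilon^2/d)$. The threshold is the same for one-point and two-point queries.
\end{corollary}

\begin{corollary}
In the worst case over $d$, both complexities are $\Theta(\epsilon^{-1})$ at $D_0=0$. For every $D_0\in(0,1]$, they are $\Theta(\epsilon^{-2})$ and $\Theta(\epsilon^{-3/2})$, with constants independent of $D_0$.
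\end{corollary}

\begin{table}[htbp]
\centering
\caption{Training samples needed, in the worst case over $d$.}\label{tab}
\begin{tabular}{|c|c|c|}
\hline
Queries & $D_0=0$ & $0<D_0\le1$\\ \hline
Split & $\Omega(\epsilon^{-2})$ & $\Omega(\epsilon^{-2})$\\
One-point & $\Theta(\epsilon^{-1})$ & $\Theta(\epsilon^{-2})$\\
Two-point & $\Theta(\epsilon^{-1})$ & $\Theta(\epsilon^{-3/2})$\\ \hline
\end{tabular}
\end{table}

\subsection{Proof Sketch}

Complete proofs are in the appendix.

\subsubsection{Proof Sketch for Theorem \ref{upper}}
The residual $r$ is small at every $x$ and has a Lipschitz derivative. An inequality of Landau--Kolmogorov type then gives $\E\|R\|^2\le C\sigma^2$. Identity \eqref{identity} transfers this bound to the hypergradient. Between refreshes $x$ moves by at most $\sigma$, which is little enough to preserve the cancellation between the errors of $\Gamma^x$ and $\Gamma^z$.

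\subsubsection{Proof Sketch for Theorems \ref{lower} and \ref{split}}
The objective hides $M$ orthonormal directions that must be found in order. Small $D_0$ permits gradient noise of size $\sigma$ when that noise is spread over all directions. Such noise leaks a little about the next direction in every answer. This is a difficulty for the chain of \cite{carmon}, where a query of norm $\sqrt M$ advances with correlation only $1/\sqrt M$. We build a chain that advances only at constant correlation, which costs about $\sigma^2/\epsilon$ samples per direction. Sums of random cosines supply the noise for Theorem \ref{lower}, and random Hessians supply it for Theorem \ref{split}.

\section{Toy Examples}

Two exact calculations illustrate the results.

\emph{Cancellation.} Let $g=\zeta(y-x)^2/2$ with $\zeta$ uniform on $\{1,3\}$, and let $f=y$ near the point considered. Then $D_0=0$ and $\nabla\Phi=1$. One shared sample gives $z=1/\zeta$ and the exact estimate $\zeta z=1$. If instead $z$ is independent of $\zeta$ and $\E\zeta z=1$, the variance of $\zeta z$ is $5\E z^2-1\ge1/4$.

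\emph{Dimension.} Let $\zeta$ be uniform on $\{\pm1\}^d$ and
\[
g=\frac12\Big(y-\frac{\sigma^2}{d}\sum_{i=1}^d\zeta_i\sin\frac{\sqrt d\,x_i}{\sigma}\Big)^2.
\]
Assumption \ref{a2} holds with unit constants, and $\nabla_yg$ has variance at most $\sigma^4/d\le D_0$. Yet $\|R(0,\zeta)\|=\sigma$. So the bound $\E\|R\|^2\le C\sigma^2$ is sharp in every dimension.

\section{Conclusion}

We have determined how much the variance assumption of \cite{source} can improve convergence. It gives no gain with separate samples. With shared samples, the gain is governed by $dD_0$. Our lower bounds require high dimension and concern methods that cannot return to a chosen training sample. The complexity for small $d$, the effect of unrestricted sample reuse, and the dependence on the condition number remain open.

\begin{thebibliography}{99}
\bibitem{bottou} L. Bottou, F. E. Curtis, and J. Nocedal, ``Optimization methods for large-scale machine learning,'' \emph{SIAM Review}, 2018.
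\bibitem{vaswani} S. Vaswani, F. Bach, and M. Schmidt, ``Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron,'' \emph{AISTATS}, 2019.
\bibitem{source} C. Chen, L. Shen, Z. Xu, W. Liu, Z.-Q. Luo, and P. Zhao, ``Exploring the generalization capabilities of AID-based bi-level optimization,'' arXiv:2411.16081.
\bibitem{ghadimi} S. Ghadimi and M. Wang, ``Approximation methods for bilevel programming,'' arXiv:1802.02246.
\bibitem{arbel} M. Arbel and J. Mairal, ``Amortized implicit differentiation for stochastic bilevel optimization,'' \emph{ICLR}, 2022.
\bibitem{masoba} X. Chen, T. Xiao, and K. Balasubramanian, ``Optimal algorithms for stochastic bilevel optimization under relaxed smoothness conditions,'' arXiv:2306.12067.
\bibitem{yang} J. Yang, K. Ji, and Y. Liang, ``Provably faster algorithms for bilevel optimization,'' \emph{NeurIPS}, 2021.
\bibitem{khanduri} P. Khanduri et al., ``A near-optimal algorithm for stochastic bilevel optimization via double-momentum,'' \emph{NeurIPS}, 2021.
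\bibitem{dagreou} M. Dagr\'eou, T. Moreau, S. Vaiter, and P. Ablin, ``A lower bound and a near-optimal algorithm for bilevel empirical risk minimization,'' arXiv:2302.08766.
\bibitem{sarah} L. M. Nguyen, J. Liu, K. Scheinberg, and M. Tak\'a\v c, ``SARAH: A novel method for machine learning problems using stochastic recursive gradient,'' \emph{ICML}, 2017.
\bibitem{spider} C. Fang, C. J. Li, Z. Lin, and T. Zhang, ``SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator,'' \emph{NeurIPS}, 2018.
\bibitem{iutzeler} F. Iutzeler, E. Pauwels, and S. Vaiter, ``Derivatives of stochastic gradient descent in parametric optimization,'' arXiv:2405.15894.
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, 2020.
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, ``Lower bounds for non-convex stochastic optimization,'' \emph{Math. Program.}, 2023.
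\bibitem{condition} L. Chen, K. Ji, and J. Zhang, ``On the condition number dependency in bilevel optimization,'' arXiv:2511.22331.
\bibitem{pan} L. Pan and J. Yang, ``Optimal stochastic bilevel optimization with first-order oracles,'' arXiv:2610.01843.
\bibitem{zhang} H. Zhang et al., ``Closing the accuracy gap in stochastic first-order bilevel optimization,'' arXiv:2610.03633.
\bibitem{flaxman} A. Flaxman, A. Kalai, and H. B. McMahan, ``Online convex optimization in the bandit setting: Gradient descent without a gradient,'' \emph{SODA}, 2005.
\bibitem{vershynin} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.
\bibitem{rahimi} A. Rahimi and B. Recht, ``Random features for large-scale kernel machines,'' \emph{NeurIPS}, 2007.
\end{thebibliography}

\onecolumn
\appendix

\subsection{Proof of Theorem \ref{upper}}

Here $C$ depends only on $\mu,L_0,L_1,L_2,\Delta$, and $\Ln X=(\E\|X\|^2)^{1/2}$. On $\{\|z\|\le Z\}$, each $\Gamma(\cdot,\zeta)$ is $C(1+Z)$-Lipschitz. Note that $D_0\le\sigma^4\le\sigma^2$.

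\begin{lemma}\label{LK}
For every $x$, $\E_\zeta\|R(x,\zeta)\|^2\le C\sigma^2$.
\end{lemma}
\begin{proof}
By \eqref{R}, each $R(\cdot,\zeta)$ is bounded by $C$ and is $C$-Lipschitz. This settles the case $dD_0\ge1$. Assumption \ref{a3} gives $\E_\zeta\|r(x',\zeta)\|^2\le D_0$ for all $x'$.

Let $R_\nu$ be the average of $R(\cdot,\zeta)$ over the ball of radius $\nu$ around $x$, so that $\|R(x,\zeta)-R_\nu\|\le C\nu$. As in \cite{flaxman}, the divergence theorem gives
\[
R_\nu=\frac d\nu\,\E_e\big[e\,r(x+\nu e,\zeta)^\top\big],
\]
where $e$ is uniform on the unit sphere. Every unit vector $a$ has $\E\ip ae^2=1/d$. By Cauchy--Schwarz, $\|a^\top R_\nu\|^2\le d\nu^{-2}\E_e\|r(x+\nu e,\zeta)\|^2$. Taking the supremum over $a$ and then the mean over $\zeta$ yields
\[
\E_\zeta\|R(x,\zeta)\|^2\le C\nu^2+2dD_0/\nu^2.
\]
Choose $\nu=(dD_0)^{1/4}$, or let $\nu\to0$ if $D_0=0$.
\end{proof}

\begin{lemma}\label{batch}
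Fix $x$, draw $S$ of size $B^2$, and let $(y_S,z_S)$ solve $\Gamma_S^y=0$, $\Gamma_S^z=0$. Then
\[
\Ln{y_S-y^*}\le\frac{C\sigma}B,\qquad \Ln{z_S-z^*}\le\frac CB,\qquad \Ln{\Gamma^x_S(x,y_S,z_S)-\nabla\Phi(x)}\le\frac{C\sigma}B.
\]
\end{lemma}
\begin{proof}
Let $r_S,R_S,H_S$ be the batch averages of $r,R,\nabla^2_{yy}g$ at $(x,y^*)$, and let $H=\E H_S$. Strong convexity gives $\mu\|y_S-y^*\|\le\|r_S\|$. Since $\E\|r_S\|^2\le D_0/B^2$, the first bound follows.

Put $\tilde z=H_S^{-1}\nabla_yF(x,y^*)$. The vectors $z_S,\tilde z,z^*$ have norm at most $L_0/\mu$, and $\|z_S-\tilde z\|\le C\|y_S-y^*\|$. So it suffices to prove the other two bounds with $(y^*,\tilde z)$ in place of $(y_S,z_S)$.

We have $\tilde z-z^*=H_S^{-1}(H-H_S)z^*$, and $(H-H_S)z^*$ is an average of $B^2$ independent, centered, bounded vectors. Hence $\E[\|\tilde z-z^*\|^2\mid\zeta_i]\le C/B^2$ for each member $\zeta_i$ of the batch. This proves the second bound.

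Since $\Gamma^z_S(x,y^*,\tilde z)=0$, identity \eqref{identity} gives
\[
\Gamma^x_S(x,y^*,\tilde z)-\nabla\Phi(x)=-R_Sz^*-R_S(\tilde z-z^*).
\]
By $\E R=0$ and Lemma \ref{LK}, $\E\|R_Sz^*\|^2\le C\sigma^2/B^2$. By convexity of the squared norm,
\[
\E\|R_S(\tilde z-z^*)\|^2\le\frac1{B^2}\sum_i\E\Big[\|R(x,\zeta_i)\|^2\,\E\big[\|\tilde z-z^*\|^2\mid\zeta_i\big]\Big]\le\frac{C\sigma^2}{B^2}.\qedhere
\]
\end{proof}

The choice of $B$ ensures that $\sigma/B\le\delta$ and $(\tau-1)\delta\le\sigma\le1$.

\begin{lemma}\label{bounded}
On every run, $\|z_t\|\le C$ and $\|h^y_t\|+\|h^z_t\|\le C\delta$ for all $t$.
\end{lemma}
\begin{proof}
At a refresh, $\|z_t\|\le1+L_0/\mu$, and the second bound follows from the accuracy of the solve. Consider any other step, and let $\vartheta=1-\mu/L_1$.

Changing $y_{t-1}$ to $y_t$ changes $\Gamma^y_S$ by $-\tilde Hh^y_{t-1}/L_1$, where $\tilde H$ is an average of Hessians and so $\mu I\preceq\tilde H\preceq L_1I$. Hence $\|h^y_t\|\le\vartheta\|h^y_{t-1}\|+L_1\delta$, which gives $\|h^y_t\|\le C\delta$. In particular, $(x,y)$ moves by at most $C\delta$ in such a step. The same argument for $z$ then gives
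\[
\|h^z_t\|\le\vartheta\|h^z_{t-1}\|+C\delta(1+\|z_{t-1}\|).
\]
Let $Z_t$ be the maximum of $1+\|z_i\|$ from the last refresh up to time $t$. Summing the geometric series gives $\|h^z_t\|\le C\delta Z_t$. Therefore $Z_{t+1}\le(1+C\delta)Z_t$ within a period. Since $(\tau-1)\delta\le1$, we get $Z_t\le C$.
\end{proof}

\begin{lemma}\label{error}
For every $t$, $\Ln{h^x_t-\nabla\Phi(x_t)}\le C\delta$.
\end{lemma}
\begin{proof}
Let $s\le t$ be the last refresh, $e_t=h_t-\Gamma(w_t)$ and $J_t=J(x_t)$. By Lemma \ref{bounded}, $e_t-e_s$ is a sum of fewer than $B$ martingale differences, each with second moment at most $C\delta^2/B$. Thus
\begin{equation}\label{mart}
\Ln{e_t-e_s}\le C\delta.
\end{equation}
The blocks $\Gamma^y$ and $\Gamma^z$ vanish at $(x_s,y^*(x_s),z^*(x_s))$. Lemma \ref{batch}, applied conditionally on $x_s$, and Lemma \ref{bounded} therefore give
\begin{equation}\label{anchor}
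\Ln{e^y_s}\le C\delta,\qquad\Ln{e^z_s}\le C(\delta+1/B),\qquad\Ln{h^x_s-\nabla\Phi(x_s)}\le C\delta.
\end{equation}
Average \eqref{identity} over the training set and use Lipschitz continuity in $y$. This gives
\[
\|\Gamma^x(w_t)-J_t^\top\Gamma^z(w_t)-\nabla\Phi(x_t)\|\le C\|y_t-y^*(x_t)\|\le C\|\Gamma^y(w_t)\|=C\|h^y_t-e^y_t\|.
\]
The right side has $L^2$ norm at most $C\delta$, and $\|h^z_t\|\le C\delta$. Hence
\begin{equation}\label{cancel}
\Ln{h^x_t-\nabla\Phi(x_t)-(e^x_t-J_t^\top e^z_t)}\le C\delta.
\end{equation}
At time $s$, \eqref{anchor} and \eqref{cancel} give $\Ln{e^x_s-J_s^\top e^z_s}\le C\delta$. Also $\|J_t-J_s\|\le C(\tau-1)\delta\le C\sigma$ on every run. With \eqref{mart} we obtain
\[
\Ln{e^x_t-J_t^\top e^z_t}\le C\delta+C\sigma(\delta+1/B)\le C\delta.
\]
Substituting this in \eqref{cancel} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Let $E_t=\|h^x_t-\nabla\Phi(x_t)\|$. Smoothness gives $\Phi(x_{t+1})\le\Phi(x_t)-\delta\|h^x_t\|+\delta E_t+C\delta^2$. Summing over $t$,
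\[
\bar h\le\frac{\Delta}{\delta T}+C\delta+\frac1T\sum_tE_t,
\]
so $\Ln{\bar h}\le C\delta$ by Lemma \ref{error}. At least $T/2$ indices satisfy $\|h^x_t\|\le2\bar h$. Therefore
\[
\E\|\nabla\Phi(\hat x)\|^2\le8\,\E\bar h^2+\frac4T\sum_t\E E_t^2\le C\delta^2.
\]
The number of samples is $TB^2$ if $\tau=1$. If $\tau=B$, it is at most $\lceil T/B\rceil B^2+TB\le3TB$. Take $\delta$ to be a small multiple of $\sqrt\epsilon$.
\end{proof}

\subsection{A Chain That Is Hard under Isotropic Noise}

From now on, all constants are absolute. We use three standard facts \cite{vershynin}.
\begin{itemize}
\item If $u$ is uniform on the unit sphere of $\R^D$ and $\|e\|\le1$, then $\Pr(|\ip eu|\ge t)\le2e^{-cDt^2}$.
\item A $D\times D$ standard Gaussian matrix has norm above $2\sqrt D+t$ with probability at most $2e^{-ct^2}$.
\item The mean of $d$ independent variables with bounded sub-exponential norm deviates from its expectation by a given constant with probability at most $2e^{-cd}$ (Bernstein's inequality).
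\end{itemize}

Fix smooth functions $\chi,v,b$ on $\R$ as follows.
\begin{itemize}
\item $\chi$ is nonincreasing, equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, and has $|\chi'|\le2$.
\item $v(t)=t$ for $t\le1/2$, $|v'|\le1$, $v'=-1$ on $[1,20]$, and $v'=1$ on $[21,\infty)$.
\item $|b|\le6$, $0\le b'\le2$, $b'=2$ on $[-1,3]$, and $b'=0$ outside $[-2,4]$.
\end{itemize}
Considering the ranges $t\le-1$, $[-1,3]$ and $[3,20]$, we see that
\begin{equation}\label{vb}
v(t)-b'(t)\le-1\ \text{ for all }t\le20,\qquad v(20)\le-18.
\end{equation}
Let $a(t)=\int_0^t(v(t')-t')\,dt'$. It vanishes for $t\le1/2$, and $a'$ and $a''$ are bounded.

Let $U=(u_1,\dots,u_M)$ be orthonormal in $\R^d$, and let $P_j$ project onto $\{u_1,\dots,u_j\}^\perp$. For $1\le j\le M$, put $p_i=\ip x{u_i}$ for $i\le j$ and $p_{j+1}=0$, and define
\[
s=\|P_jx\|^2+\sum_{i\le j}v(p_i)^2,\qquad k=\min\{i:p_i\le20\},\qquad \psi_j(x)=\sum_{i\le j}a(p_i)-\chi\Big(\frac s{100}\Big)b(p_k).
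\]
Here $s$ is the squared gradient norm of the separable function $\|x\|^2/2+\sum_ia(p_i)$. The last term of $\psi_j$ tilts that function near its critical points, and nowhere else.

By \eqref{vb}, no $p_i$ equals $20$ on $\{s<300\}$. So $k$ is locally constant there, and $\psi_j$ is smooth. We have $\|\nabla s\|\le2\sqrt s$. The Hessian of $s$ is bounded, because $v''$ has compact support. Hence, for an absolute constant $A\ge6$,
\[
|\psi_j(0)|\le6,\qquad\|\nabla\psi_j\|\le A\sqrt M,\qquad\|\nabla^2\psi_j\|\le A.
\]
Finally, set $\rho=8A\sqrt M$ and
\[
Q(x)=\int_0^{\|x\|}\!\!\int_0^t\chi(t'/\rho)\,dt'\,dt,\qquad\Psi_j(x)=Q(x)+\chi(\|x\|/\rho)\,\psi_j(x).
\]
A point $x$ with $\|x\|\le2\rho$ is \emph{lucky at $j$} if $|\ip x{u_i}|\ge1/2$ for some $i>j$. It \emph{opens $j$} if $\ip x{u_j}>20$ and $\|P_jx\|^2\le200$. Points with $\|x\|>2\rho$ do neither.

\begin{lemma}\label{chain}
The functions $\Psi_j$ have the following properties.
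\begin{enumerate}
\item[(i)] $\Psi_j\ge-\rho^2$, $|\Psi_j(0)|\le6$, $\|\nabla\Psi_j\|\le3\rho$ and $\|\nabla^2\Psi_j\|\le C$.
\item[(ii)] If $\|x\|\ge\rho$ or $\ip x{u_M}\le20$, then $\|\nabla\Psi_M(x)\|\ge1$.
\item[(iii)] If $x$ is not lucky at $j$ and does not open $j$, then $\Psi_M=\Psi_j$ near $x$.
\item[(iv)] There is a $C$-Lipschitz function $\beta$ with $|\beta|\le C$ such that $\Psi_j(x)$, $\beta(x)$ and $\nabla\Psi_j(x)-\beta(x)u_j$ are determined by $x$, $u_1,\dots,u_{j-1}$ and $\ip x{u_j}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) On $\|x\|\le2\rho$ we have $|\psi_j|\le3A\sqrt M\rho\le\rho^2$. The cutoff $\chi(\|x\|/\rho)$ has gradient at most $2/\rho$ and Hessian at most $C/\rho^2$. So $\Psi_j-Q$ has gradient at most $7A\sqrt M$ and bounded Hessian. Moreover $Q\ge0$, $\|\nabla Q\|\le2\rho$ and $\|\nabla^2Q\|\le1$.

(ii) If $\|x\|\ge\rho$, then $\|\nabla Q\|\ge\rho$, so $\|\nabla\Psi_M\|\ge A\sqrt M$. Otherwise $\Psi_M=\|x\|^2/2+\psi_M$ near $x$, and $k\le M$. If $s\ge100$, then
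\[
\|\nabla\Psi_M\|\ge\sqrt s-6\cdot\frac2{100}\cdot2\sqrt s-2\ge1.
\]
If $s<100$, then $\ip{\nabla\Psi_M}{u_k}=v(p_k)-b'(p_k)\le-1$ by \eqref{vb}.

(iii) The case $\|x\|>2\rho$ is clear. Otherwise $|\ip{\cdot}{u_i}|<1/2$ near $x$ for all $i>j$. So $s$ and $\sum_ia(p_i)$ are the same for $\psi_j$ and $\psi_M$ there. If $s>200$, both tilts vanish near $x$. If $s\le200$, then $\|P_jx\|^2\le200$ and $p_j\ne20$. As $x$ does not open $j$, we have $p_j<20$. Both functions then use the same index $k\le j$ near $x$.

(iv) Since $s=\|x\|^2+\sum_{i\le j}(v(p_i)^2-p_i^2)$, the function $\Psi_j$ depends only on $\|x\|,p_1,\dots,p_j$. Its gradient is a combination of $x,u_1,\dots,u_j$ with coefficients determined by these numbers. The coefficient of $u_j$ is
\[
\beta(x)=\chi\Big(\frac{\|x\|}\rho\Big)\Big[a'(p_j)-\chi\Big(\frac s{100}\Big)b'(p_j)\mathbf 1_{k=j}-\chi'\Big(\frac s{100}\Big)b(p_k)\frac{v(p_j)v'(p_j)-p_j}{50}\Big].
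\]
The last two terms are supported in $\{s\le200\}$. There $k$ is locally constant, and $p_j$ and $\nabla s$ are bounded. So $\beta$ and $\nabla\beta$ are bounded.
\end{proof}

Consider an oracle that depends on $U$, uses fresh randomness for each query, and whose queries name at most two points $x,x'$. Call it \emph{$\lambda$-masked with error $\eta$} if for each $j$ there is a randomized simulator with the following property. Its inputs are the query, $u_1,\dots,u_{j-1}$, the numbers $\ip x{u_j},\ip{x'}{u_j}$, and a fresh copy $u_j+\lambda\gamma$ with $\gamma\sim\mathcal N(0,I/d)$. Whenever $\Psi_M=\Psi_j$ near $x$ and $x'$, its output is within total variation distance $\eta$ of the true answer.

\begin{lemma}\label{progress}
There are constants $c_0,C>0$ such that the following holds. Let $M\ge4$, $N=\max\{1,\lfloor c_0\lambda^2\rfloor\}$ and $d\ge C(N+M\log(MN))$. Let $U$ be uniformly random, and let the oracle be $\lambda$-masked with error at most $1/(5MN)$. For any method making at most $MN/4$ queries, with probability at least $4/5$ all queried points satisfy $\|\nabla\Psi_M\|\ge1$.
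\end{lemma}
\begin{proof}
Define a reference process with a stage $j$, initially $1$. When a query arrives, first increase $j$ by one if $j<M$ and one of its points opens $j$. Then answer with the simulator of the current stage. We extend the run indefinitely with queries at the origin. Everything up to the moment of entering stage $j$, including the query that causes the entry, depends on $U$ only through $u_1,\dots,u_{j-1}$.

\emph{Step 1: each stage is long.} For $2\le j<M$, let $T_j$ be the number of queries answered in stage $j$, with $T_j=\infty$ if that stage is never completed. We claim that $\Pr(T_j<N)\le1/20$. Since $T_j\ge1$, we may assume $N\ge2$, so that $N\le c_0\lambda^2$.

Condition on $u_1,\dots,u_{j-1}$ and on the history up to entering stage $j$. Then $u=u_j$ is uniform on the unit sphere of $\mathcal E=\operatorname{range}P_{j-1}$, which has dimension $D\ge d/2$. Run simulator $j$ for $N$ queries without changing the stage. This agrees with the reference process until a point opens $j$.

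Reveal all $N$ noisy copies in advance, and let $W$ be the projection of their mean onto $\mathcal E$. Then $W=u+\mathcal N(0,\varsigma^2I_{\mathcal E})$ with $\varsigma^2=\lambda^2/(Nd)$. Bounding $\|W\|$ below by the norm of its component orthogonal to $u$, and using $\E[1/\chi^2_{D-1}]=1/(D-3)$ for a chi-square variable, we get
\[
\E\frac{\ip uW^2}{\|W\|^2}\le\frac{1+\varsigma^2}{\varsigma^2(D-3)}\le C\Big(\frac N{\lambda^2}+\frac1d\Big).
\]
Given the copies, $u$ has density proportional to $\exp(\ip uW/\varsigma^2)$ on the sphere. Reveal $\ip uW$ as well.

Let $V$ be the span of $W$ and of the projections onto $\mathcal E$ of the points queried so far. By induction, given everything revealed, the component of $u$ in $\mathcal E\cap V^\perp$ is uniform on a sphere of radius at most $1$. Indeed, the next point is chosen from the revealed information, and its answer reveals only one more inner product with $u$. Each point therefore increases $\E\|\mathrm{Proj}_Vu\|^2$ by at most $1/(D-2N-1)$. After at most $2N$ points,
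\[
\E\|\mathrm{Proj}_Vu\|^2\le C(N/\lambda^2+N/d)\le1/30,
\]
provided $c_0$ is small and $d/N$ is large. If one of these points opens $j$, then $\|\mathrm{Proj}_Vu\|^2\ge400/(400+200)=2/3$. Markov's inequality proves the claim.

By Markov's inequality again, with probability at least $9/10$, at least half of $T_2,\dots,T_{M-1}$ are at least $N$. In that case stage $M$ is not reached within $MN/4\le(M-2)N/2$ queries.

\emph{Step 2: no point is lucky.} Suppose a query arrives in stage $j$. Given the history and $u_1,\dots,u_j$, each $u_i$ with $i>j$ is uniform on the unit sphere of a space of dimension at least $d/2$. So the probability that some point in the first $MN/4$ queries is lucky at its arrival stage is at most $M^2Ne^{-cd/\rho^2}\le1/20$.

\emph{Step 3: coupling.} Suppose neither point of a query is lucky at its arrival stage $j$. Then neither is lucky at $j+1$ or opens $j+1$. Whether or not the stage increases, Lemma \ref{chain}(iii) shows that the simulator's guarantee applies. We can thus couple the true and reference processes so that they differ before a lucky point with probability at most $(MN/4)/(5MN)=1/20$.

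With probability at least $4/5$, the two processes agree, the stage stays below $M$, and no point is lucky. Every queried point then has $\|x\|>2\rho$ or $|\ip x{u_M}|<1/2$. Lemma \ref{chain}(ii) completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}

\emph{Scaling.} For $\alpha\in(0,1]$ and $\ell>0$ with $\alpha\ell=2\sqrt\epsilon$, set
\begin{equation}\label{scale}
M=\Big\lfloor\frac1{64A^2\alpha\ell^2}\Big\rfloor,\qquad\Phi_U(x)=\alpha\ell^2\Psi_M(x/\ell),\qquad f(x,y)=\int_0^y\chi(-t)\,dt.
\end{equation}
Then $\alpha\ell^2\rho^2\le1$. By Lemma \ref{chain}(i), $\Phi_U\ge-1$, $\Phi_U(0)\le1$, $\|\nabla\Phi_U\|\le3$ and $\|\nabla^2\Phi_U\|\le C$. Also $f\ge-2$, and $f=y$ for $y\ge-1$. Thus Assumption \ref{a1} holds with $\Delta=3$, and $y^*=\Phi_U$ implies $\Phi=\Phi_U$.

We apply Lemma \ref{progress} to the rescaled points $x/\ell$ and count the output as one more query. Its conclusion becomes $\|\nabla\Phi_U\|^2\ge4\epsilon$.

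\emph{The term $\epsilon^{-1}$.} Take $\alpha=1$ and $g=(y-\Phi_U(x))^2/2$. The two-point oracle is $0$-masked with no error, and $M=\Theta(1/\epsilon)$. Lemma \ref{progress} and averaging over $U$ give the bound $c/\epsilon$. This proves the theorem when $\sigma<2\sqrt\epsilon$, so assume $\sigma\ge2\sqrt\epsilon$.

\emph{The training set.} We use random Fourier features \cite{rahimi}. Let $\Omega=(\omega_1,\dots,\omega_d)$ be a $d\times d$ standard Gaussian matrix conditioned on $\|\Omega\|\le3\sqrt d$. Let $\theta_1,\dots,\theta_d$ be independent uniform phases. For $\zeta=(\Omega,\theta)$, define
\[
\phi_\zeta(x)=\frac1d\sum_{i=1}^d\cos(\ip{\omega_i}x+\theta_i),\qquad g(x,y,\zeta)=\frac12\Big(y-\Phi_U(x)-\sigma^2\phi_\zeta(x/\sigma)\Big)^2.
\]
Everywhere, $\|\nabla\phi_\zeta\|\le\|\Omega\|/\sqrt d\le3$ and $\|\nabla^2\phi_\zeta\|\le\|\Omega\|^2/d\le9$. So Assumption \ref{a2} holds.

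Draw $q_0$ independent copies of $\zeta$, and replace each by a group of at most $2d$ samples as follows. For each binary vector $e$ of length $\lceil\log_2(d+1)\rceil$, add $\pi\ip e{\mathrm{bin}(i)}$ to every $\theta_i$, where $\mathrm{bin}(i)$ is the binary expansion of $i$. This multiplies the $d$ cosines by unbiased, pairwise independent signs. Within each group and at every $x$, $\phi_\zeta(x)$ therefore has mean $0$ and second moment at most $1/d$. Hence $y^*=\Phi_U$, and $\nabla_yg$ has variance at most $\sigma^4/d\le D_0$. So Assumption \ref{a3} holds.

Take $q_0$ to be at least $20$ times the square of the number of queries. With probability at least $19/20$ no group is drawn twice, and on this event the queries see independent copies of $\zeta$. It thus suffices to apply Lemma \ref{progress} to the oracle with independent copies. The method then fails with probability at least $3/4$ on average over $U$ and the training set, and hence on some fixed instance.

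\begin{lemma}\label{mask}
With independent copies of $\zeta$, the one-point oracle is $\lambda$-masked with $\lambda^2=c\sigma^2/\epsilon$ and error $Ce^{-cd}$. If $\ell=\sigma$, the same holds for the two-point oracle.
\end{lemma}
\begin{proof}
An answer is determined by the values and gradients of $\Phi_U+\sigma^2\phi_\zeta(\cdot/\sigma)$ at $x$ and $x'$. We may drop the conditioning on $\Omega$ at a cost of $2e^{-cd}$. Let $P$ project onto $\{x,x'\}^\perp$. The simulator draws the $\theta_i$ and the vectors $(I-P)\omega_i$ itself. It also knows $(I-P)u_j$ from the two inner products.

By Lemma \ref{chain}(iv), it can now compute both values and the $(I-P)$-components of both gradients. Up to known vectors, the remaining pair of components has the law
\[
2\sqrt\epsilon\,\boldsymbol\beta\otimes Pu_j+\mathcal N\big(0,\sigma^2\,\Sigma\otimes P/d\big),
\]
where $\boldsymbol\beta=(\beta(x/\ell),\beta(x'/\ell))$ and
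\[
\Sigma=\frac1d\sum_{i=1}^d\mathbf s_i\mathbf s_i^\top,\qquad\mathbf s_i=\big(\sin(\ip{\omega_i}x/\sigma+\theta_i),\ \sin(\ip{\omega_i}{x'}/\sigma+\theta_i)\big).
\]
Both $\boldsymbol\beta$ and $\Sigma$ are known to the simulator. Suppose that $\Sigma\succeq c_1\boldsymbol\beta\boldsymbol\beta^\top$, and set $\lambda^2=c_1\sigma^2/(4\epsilon)$. The simulator then reproduces this law exactly by returning
\[
2\sqrt\epsilon\,\boldsymbol\beta\otimes P(u_j+\lambda\gamma)+\mathcal N\big(0,\sigma^2(\Sigma-c_1\boldsymbol\beta\boldsymbol\beta^\top)\otimes P/d\big).
\]

It remains to show that $\Sigma\succeq c_1\boldsymbol\beta\boldsymbol\beta^\top$ with probability at least $1-Ce^{-cd}$. If $x=x'$, both matrices are multiples of the all-ones matrix. The claim holds because $\beta$ is bounded and the mean of the squared sines concentrates at $1/2$.

Now let $x\ne x'$ and $\ell=\sigma$. Put $\varrho=\|x-x'\|/\sigma$ and $\nu=\min\{1,\varrho\}$. The two angles in $\mathbf s_i$ are $\vartheta_i\pm t_i$, where $t_i\sim\mathcal N(0,\varrho^2/4)$, and $\vartheta_i$ modulo $2\pi$ is uniform and independent of $t_i$. Apply the invertible map
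\[
(p,p')\mapsto\Big(\frac{p+p'}2,\frac{p-p'}{2\nu}\Big).
\]
Since $\beta$ is bounded and Lipschitz, the image of $\boldsymbol\beta$ has norm at most $C$. The image of $\mathbf s_i$ is $(\sin\vartheta_i\cos t_i,\ \nu^{-1}\cos\vartheta_i\sin t_i)$. Its entries have bounded sub-Gaussian norm, and its second-moment matrix is
\[
\operatorname{diag}\Big(\frac{1+e^{-\varrho^2/2}}4,\ \frac{1-e^{-\varrho^2/2}}{4\nu^2}\Big)\succeq\frac I{12}.
\]
By Bernstein's inequality for each entry, the image of $\Sigma$ is at least $I/24$ with probability at least $1-Ce^{-cd}$. This proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
By Lemma \ref{mask}, $N=\Theta(\sigma^2/\epsilon)$. For one-point queries, take $\alpha=1$ and $\ell=2\sqrt\epsilon$. Then $M=\Theta(1/\epsilon)$ and $MN=\Theta(\sigma^2\epsilon^{-2})$. For two-point queries, take $\ell=\sigma$ and $\alpha=2\sqrt\epsilon/\sigma$. Then $M=\Theta(1/(\sigma\sqrt\epsilon))$ and $MN=\Theta(\sigma\epsilon^{-3/2})$.

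In both cases $M,N\le C/\epsilon$, and $M\ge8$ if $\epsilon_0$ is small. The condition $d\ge C\epsilon^{-1}\log(1/\epsilon)$ thus gives all hypotheses of Lemma \ref{progress}, including the bound on the error. Since $\sigma\ge2\sqrt\epsilon$, each value of $MN$ also dominates $\epsilon^{-1}$ up to a constant.
\end{proof}

\subsection{Proof of Theorem \ref{split}}

\begin{proof}
Use \eqref{scale} with $\alpha=1$, so that $M=\Theta(1/\epsilon)$. Let $y\in\R^{1+d}$ have coordinates $0,\dots,d$, and apply $f$ to coordinate $0$. Let $Z$ be a $(d+1)\times(d+1)$ standard Gaussian matrix conditioned on $\|Z\|\le4\sqrt d$. Define
\[
H=2I+\frac{Z+Z^\top}{8\sqrt d},\qquad Y(x)=(\Phi_U(x),x),\qquad g(x,y,Z)=\frac12\,(y-Y(x))^\top H\,(y-Y(x)).
\]
The training set consists of independent copies of $Z$. Since $I\preceq H\preceq3I$, Assumption \ref{a2} holds. Every sample is minimized at $Y(x)$, so $\Phi=\Phi_U$. Moreover,
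\[
\|\nabla_yg-\nabla_yG\|\le2\|y-Y(x)\|\le2\|\nabla_yG\|,
\]
which is Assumption \ref{a3} with $D_0=0$ and $D_1=4$.

As before, a large enough training set lets us assume that all queries see independent copies, at a cost of $1/20$ in probability. The law of a Hessian product does not depend on $U$. The method can therefore generate these answers itself, and we need not count them. A gradient $H(y-Y(x))$ can be simulated from the value $\Phi_U(x)$, which is known by Lemma \ref{chain}(iv).

For a Jacobian product, we may assume $\|z\|=1$ and drop the conditioning on $Z$ at a cost of $2e^{-cd}$. The vector $(Z+Z^\top)z$ has covariance $2(I+zz^\top)$. So we can write
\[
Hz=2z+\frac{\tilde\gamma+\gamma_*z}{\sqrt{32d}},\qquad\nabla^2_{xy}g\,z=-(Hz)_0\nabla\Phi_U(x)-(Hz)_{1:d},
\]
where $\tilde\gamma\sim\mathcal N(0,I_{d+1})$ and $\gamma_*\sim\mathcal N(0,1)$ are independent. The simulator draws $\tilde\gamma_0$ and $\gamma_*$. They determine $\kappa=(Hz)_0$, and $|\kappa|\le3$ with probability at least $1-Ce^{-cd}$. Up to a known vector, the answer has the law
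\[
-2\sqrt\epsilon\,\kappa\,\beta(x/\ell)\,u_j+\mathcal N\big(0,I/(32d)\big).
\]
Choose $\lambda^2=c/\epsilon$ so that $36\epsilon\lambda^2\sup\beta^2\le1/32$. When $|\kappa|\le3$, the simulator obtains this law by replacing $u_j$ with $u_j+\lambda\gamma$ and adding independent Gaussian noise with the remaining variance.

The oracle is therefore $\lambda$-masked with error $Ce^{-cd}$, and $N=\Theta(1/\epsilon)$. Lemma \ref{progress} applies with $MN=\Theta(\epsilon^{-2})$. Averaging over $U$ and the training set gives a fixed instance on which the method fails.
\end{proof}

\end{document}
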